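# THE NUMBER OF PROJECTIONS NEEDED FOR QUASIMONOTONE VARIATIONAL INEQUALITIES WITH A NONVANISHING OPERATOR GIVEN NEAR THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex subset of a ball of radius $D$ in a real Hilbert space. Let $F$ be quasimonotone and $L$-Lipschitz continuous, with $\varepsilon\le\|F\|\le LD$, on the neighbourhood of $C$ of width $d\le D/4$, and put $K=LD/\varepsilon$. We construct a deterministic method that reaches residual $\varepsilon$ in the variational inequality with $\min\{K^2,\,K+(D/d)^2\}\,K^{o(1)}$ projections onto $C$. It uses polynomially many evaluations of $F$, all in that neighbourhood. In infinite dimension this number of projections is optimal, up to the factor $K^{o(1)}$, among deterministic methods with any fixed bound on the number of evaluations. Thus the critical width for nearly $1/\varepsilon$ projections is $\sqrt{D\varepsilon/L}$.

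Keywords: Variational inequality; quasimonotone mapping; extragradient method; projection complexity; lower bound.

MSC2020: 47J20, 47J25, 65K15, 90C33, 90C60.

## 1. Introduction

This paper studies how many projections onto the feasible set are needed to solve a quasimonotone variational inequality, and how the answer depends on the region where the operator is available.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, contained in the ball $B(0,D)$. For an $L$-Lipschitz continuous operator $F$, consider the problem
$$\text{find } x^*\in C \text{ such that } \langle Fx^*,y-x^*\rangle\ge0 \text{ for all } y\in C. \tag{1}$$
We call $y\in C$ an *$\varepsilon$-solution* if $\operatorname{res}(y):=\operatorname{dist}(-Fy,N_C(y))\le\varepsilon$, where $N_C$ is the normal cone. Throughout, $K=LD/\varepsilon$.

The extragradient method of Korpelevich [10] and Antipin [2],
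$$u_k=P_C(v_k-\tau Fv_k),\qquad v_{k+1}=P_C(v_k-\tau Fu_k), \tag{2}$$
evaluates $F$ only on $C$ and projects twice per iteration. Since projections can be expensive, much work has gone into removing one of the two [4, 9, 14, 20]. Projection methods for quasimonotone operators are studied in [13, 17, 22].

Pitea, Long, Thang and Nghia [17] observe that the methods of [4, 9, 20] pay for the saved projection by requiring $F$ outside $C$. They therefore return to (2) and add two inertial terms. They prove weak convergence for a Lipschitz, sequentially weakly continuous operator that is quasimonotone on $H$ and has no zero in $C$, assuming that the dual problem is solvable. Their observation suggests a quantitative question. *If $F$ is available on*
$$C_d=\{x\in H:\operatorname{dist}(x,C)<d\},$$
*how many projections can be saved?*

For monotone operators, $O(K)$ projections suffice up to logarithms [8]. For pseudomonotone operators, and for quasimonotone ones without zeros, the best published dimension-free bound that we know is the bound $O(K^2)$ for (2), due to Dang and Lan [7]. The polynomial-time method of [1] depends on the dimension.

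The closest earlier work is that of Thekumparampil, Jain, Netrapalli and Oh [19]. They use subgradients outside $C$ to reduce the number of projections in nonsmooth convex minimization from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. Lan and Ouyang [11] separate oracle counts for monotone variational inequalities in a related way. Both arguments add up convexity or monotonicity inequalities, which a quasimonotone operator does not provide.

We answer the question for operators that are quasimonotone and satisfy $\varepsilon\le\|F\|\le LD$ on $C_d$, where $d\le D/4$. In infinite dimension, for deterministic methods with a fixed bound on the number of evaluations, the optimal number of projections is
$$\min\Big\{K^2,\ K+\Big(\frac Dd\Big)^2\Big\} \tag{3}$$
up to a factor $K^{o(1)}$. Polynomially many evaluations suffice to attain it. So (2) is essentially optimal when $d\le\varepsilon/L$. A width $d=\sqrt{D\varepsilon/L}$, which still tends to zero with $\varepsilon$, already gives the exponent of the monotone case.

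The result also applies to operators as in [17], which are quasimonotone on $H$ and may vanish outside $C$. If $m\le\|F\|\le LD/2$ on $C$ and $2\varepsilon\le m\le LD/4$, the optimal number is $K+(LD/m)^2$ in the same sense.

The method is a recursive form of the proximal method of multipliers [18]. Each proximal step gives a primal cut and a dual cut, and quasimonotonicity guarantees only that one of them is valid. We identify a valid one by Peaceman–Rachford steps [12] in which the argument of $F$ moves orthogonally to $F$. Along such moves a quasimonotone operator behaves like a normal cone operator. The squared lengths of the accepted steps are summable at each level of the recursion, and this is why the two terms in (3) add instead of multiplying.

Sect. 2 collects the facts that we use. Sect. 3 contains the algorithm, its analysis and the lower bound. Sect. 4 concludes.

## 2. Preliminaries

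We write $B(w,\varrho)$ for a closed ball and $[u]_+=\max\{u,0\}$. The space $H\times H$ carries the Hilbert product norm. Constants in $O(\cdot)$ are absolute. Standard convex analysis is used as in [3].

**Definition 2.1.** *An operator $F$ is*

(i) *quasimonotone on a set if $\min\{\langle Fx,y-x\rangle,\langle Fy,x-y\rangle\}\le0$ for all $x,y$ in it;*

(ii) *pseudomonotone on a set if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y$ in it.*

**Lemma 2.1** ([5, 21])**.** *Let $F$ be continuous and pseudomonotone on a nonempty bounded closed convex set $X\subset H$. Then the solution set of the variational inequality on $X$ is nonempty and equals $\{x\in X:\langle Fy,y-x\rangle\ge0\ \forall y\in X\}$. In particular, it is closed and convex.*

**Lemma 2.2.** *Let $F$ be quasimonotone and $L$-Lipschitz continuous on an open convex set, with $\|F\|\ge\varepsilon$ there. Then $F$ is pseudomonotone on this set, and $n(x):=Fx/\|Fx\|$ is $(L/\varepsilon)$-Lipschitz continuous.*

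*Proof.* If $\langle Fx,y-x\rangle\ge0$, apply quasimonotonicity to $x$ and $y+\alpha Fx$, and let $\alpha\downarrow0$. For the second claim, note that $\varepsilon n(x)$ is the projection of $Fx$ onto $B(0,\varepsilon)$. □

**Lemma 2.3** (cf. [12])**.** *Let $A$ be $\mu$-strongly monotone and $2$-Lipschitz continuous on a Hilbert space. Then $I+A$ is bijective,*
$$\|u-u'\|\le\|(I+A)u-(I+A)u'\|\le3\|u-u'\|,$$
*and $2(I+A)^{-1}-I$ is $(1-2\mu/9)$-Lipschitz continuous.*

The last claim follows from the identity $\|\xi-\xi'\|^2=\|\xi+\xi'\|^2-4\langle\xi,\xi'\rangle$ with $\xi=u-u'$ and $\xi'=Au-Au'$.

**Lemma 2.4** ([23])**.** *Let $\|c_k\|\le1$, $\alpha>0$ and $v_{k+1}=P_{B(v_0,\varrho)}(v_k-\alpha c_k)$. Then*
$$\sum_{k<T}\langle c_k,v_k-v\rangle\le\frac{\varrho^2}{2\alpha}+\frac{T\alpha}2\quad\text{for all } v\in B(v_0,\varrho).$$

## 3. The Main Results

A *method* is given $L,D,d,\varepsilon$. It learns about $F$ and $C$ only by evaluating $F$ and $P_C$, and all other computations are exact and free. We work under the following conditions.

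**Condition 3.1.** *$C\subset B(0,D)$ is nonempty, closed and convex, $0<d\le D/4$ and $K\ge16$.*

**Condition 3.2.** *$F\colon C_d\to H$ is quasimonotone and $L$-Lipschitz continuous.*

**Condition 3.3.** *$\varepsilon\le\|Fx\|\le LD$ for all $x\in C_d$.*

The upper bound in Condition 3.3 can always be arranged by enlarging $L$. Through the proof of Theorem 3.1 we rescale so that $L=D=1$ and $\varepsilon=1/K$. We also suppose that $d\ge\varepsilon$; the other case is treated at the start of that proof. Put
$$\Lambda=1000\exp\sqrt{\ln K\ln\ln K},\qquad a=\Lambda-1.$$

**States.** Let $\Omega=\{x:\operatorname{dist}(x,C)\le d/2\}$, and let $Z$ be the solution set of the variational inequality for $F$ on $\Omega$. Since $F$ has no zero, $Z$ lies in the boundary of $\Omega$. A *state* is a tuple $s=(x,p,t,y,\nu)$ with $y\in C$, $\nu\in N_C(y)$ and $x\in\Omega$, such that one of the following holds:

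- (T$_0$) $t=0$ and $-p\in\mathbb R_+Fx+N_\Omega(x)$;
- (T$_+$) $t\ge0$ and $-p\in N_\Omega(x)$;
- (T$_-$) $t\le0$, $x\in Z$ and $-p\in N_Z(x)$.

Its *position* is $z=(z_1,z_2)=(y,p)$. A state is *inner* if $\operatorname{dist}(x,C)<d/2$. In that case the three alternatives reduce to
$$p=-\|p\|\,n(x),\qquad t\ge0,\qquad t\|p\|=0.$$
The algorithm meets only inner states; $\Omega$ and $Z$ serve the analysis.

**Models.** For a pair $(\phi,\psi)$ of differentiable convex functions on $H$, the *residual* and the *value* of a state are
$$r=(r_1,r_2)=\big(\nabla\phi(y)+\nu-p,\ \nabla\psi(p)+y-x\big),\qquad V=\phi(y)-\psi(p)+\langle p,x-y\rangle-t. \tag{4}$$
A state is *exact* if $r=0$ and $V=0$. A *model of modulus $\mu$* is a pair $\mathcal M=(\phi,\psi)$ in which each function is $\frac\mu2\|\cdot\|^2$ plus a continuous affine function. The *error* of a state in $\mathcal M$ is
$$E_{\mathcal M}(s)=\max\{\|r\|^2/\mu^2,\ |V|/\mu\}.$$

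**Algorithm 3.1** (Reduce$(\mathcal M,s,R)$)**.** *The input is a model $\mathcal M=(\phi,\psi)$ of modulus $\mu$ and a state $s$ with $E_{\mathcal M}(s)\le R$.*

***Step 0.*** *If $\mu>\Lambda^{-7}$ or $\mu\sqrt R>d\Lambda^{-4}$, return the state given by the direct method of Lemma 3.6. Otherwise let $\bar z$ be the position of $s$, and put $k=0$, $R_0=9R$, $Q_0=R/\Lambda$.*

***Step 1.*** *Form the model of modulus $\Lambda\mu$*
$$\mathcal M_k=\Big(\phi+\frac{a\mu}2\|\cdot-\bar z_1\|^2,\ \psi+\frac{a\mu}2\|\cdot-\bar z_2\|^2\Big),$$
*and replace $s$ by* Reduce$(\mathcal M_k,s,Q_k)$. *If $R_k\le\Lambda^{-33}R$, return $s$.*

***Step 2.*** *With $z$ the position of $s$, define the affine functions*
$$\ell_i(w)=\frac{a\mu}2\big(\|w-\bar z_i\|^2-\|w-z_i\|^2\big),\qquad i=1,2. \tag{5}$$
*Let $(i,\hat z)$ be the output of* Decide$(\mathcal M,\ell_1,\ell_2,s,R_k)$, *which works on a copy of $s$. Let $z'$ be $\bar z$ with its $i$-th component replaced by $z_i$.*

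***Step 3.*** *Put*
$$G_k=\|z'-\bar z\|^2+\frac1a\|\hat z-\bar z\|^2,\qquad Q_{k+1}=G_k+\frac{2R_k}\Lambda,\qquad R_{k+1}=\Big(1-\frac1{4\Lambda}\Big)R_k.$$
*Replace $\bar z$ by $(a\bar z+az'+\hat z)/(2a+1)$, increase $k$ by one and return to **Step 1**.*

**Algorithm 3.2** (Decide$(\mathcal M,\ell_1,\ell_2,s,R)$)**.** *Put*
$$\gamma=\mu\Lambda^{-4}R,\qquad h=\mu^2\Lambda^{-19}R,\qquad\Theta(u)=\max_{0\le\lambda\le1}\Big(\lambda u-\frac\gamma2\lambda^2\Big),\qquad\tau_1=\tau_2=-\gamma.$$
*Residuals and values refer to the current pair $\big(\phi+\Theta(\ell_1-\tau_1),\ \psi+\Theta(\ell_2-\tau_2)\big)$.*

***Step 1.*** *Let $z$ be the position of $s$. If $\ell_j(z_j)\le\tau_j$ for some $j$, return the other index $i$ and $\hat z=z$.*

***Step 2.*** *If $V\ge0$, increase $\tau_1$ by $h$. Otherwise increase $\tau_2$ by $h$.*

***Step 3.*** *Replace $s$ by the state given by Lemma 3.4 with $\rho=(1+\mu/5)\mu\Lambda^{-13}\sqrt R$, and return to **Step 1**.*

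The analysis rests on six lemmas. The first two describe exact states.

**Lemma 3.1.** *Every model has an exact state.*

*Proof.* With $\psi^*$ the convex conjugate, put
$$g(x)=\min_{y\in C}\{\phi(y)+\psi^*(x-y)\}, \tag{6}$$
and let $y(x)$ be the minimizer. The function $g$ is convex and continuously differentiable. The vector $p=\nabla g(x)$ satisfies
$$\nabla\psi(p)=x-y(x),\qquad p-\nabla\phi(y(x))\in N_C(y(x)),\qquad g(x)=\phi(y(x))-\psi(p)+\langle p,x-y(x)\rangle.$$
So it suffices to find $x$ such that $(x,p,t)=(x,\nabla g(x),g(x))$ is of one of the three types.

If $\min_\Omega g\ge0$, a minimizer on $\Omega$ gives (T$_+$). If $\min_Zg\le0$, a minimizer on $Z$ gives (T$_-$). Otherwise let $x$ solve the variational inequality on $\Omega\cap\{g\le0\}$. Slater's condition holds, so $-Fx\in\lambda\nabla g(x)+N_\Omega(x)$ with $\lambda\ge0$ and $\lambda g(x)=0$. Since $x\notin Z$, we have $\lambda>0$, which gives (T$_0$). □

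For each model we fix an exact state $s^*=(x^*,p^*,t^*,y^*,\nu^*)$, with position $z^*$.

**Lemma 3.2.** *Let $\mathcal M=(\phi,\psi)$ have modulus $\mu$, and let $e_1,e_2$ be differentiable convex functions. Let a state $s$ have residual $r$ and value $V$ for $(\phi+e_1,\psi+e_2)$. Then, for $(i,j)=(1,2)$ or $(i,j)=(2,1)$,*
$$\frac\mu2\|z-z^*\|^2\le e_i(z_i^*)-e_j(z_j)+\|r\|\,\|z-z^*\|+|V|. \tag{7}$$
*In particular,*
$$\|z-z^*\|\le3\sqrt{E_{\mathcal M}(s)}. \tag{8}$$

*Proof.* Write $s\preceq s'$ if $\langle p,x'-x\rangle\ge0$ and $t\ge t'$. We claim that any two states are comparable. The inequality $\langle p,x'-x\rangle\ge0$ holds if $s$ is of type (T$_+$). By Lemma 2.1 it also holds if $s'$ is of type (T$_-$). If $t>t'$, one of these two cases occurs, and $t<t'$ is symmetric. If $t=t'$, these remarks settle the claim unless both states are of type (T$_0$), and then it follows from quasimonotonicity.

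Let $\mathcal L(x,t,y,p)$ denote the expression for $V$ in (4) for the pair $(\phi+e_1,\psi+e_2)$. Suppose that $s\preceq s^*$. Exactness of $s^*$, strong convexity and $\langle\nu,y^*-y\rangle\le0$ give
$$\begin{aligned}e_1(y^*)-e_2(p)-\frac\mu2\|p-p^*\|^2&=\mathcal L(x^*,t^*,y^*,p)\ge\mathcal L(x,t,y^*,p)\\&\ge V-\|r\|\,\|y-y^*\|+\frac\mu2\|y-y^*\|^2.\end{aligned}$$
If $s^*\preceq s$, we obtain in the same way
$$\begin{aligned}e_1(y)-e_2(p^*)+\frac\mu2\|y-y^*\|^2&\le\mathcal L(x^*,t^*,y,p^*)\le\mathcal L(x,t,y,p^*)\\&\le V+\|r\|\,\|p-p^*\|-\frac\mu2\|p-p^*\|^2.\end{aligned}$$
This proves (7). Taking $e_1=e_2=0$ gives (8). □

The next lemma takes the place of the resolvent of a monotone operator. Its proof uses a finite-difference form of the first-order criterion for generalized monotonicity [6].

**Lemma 3.3.** *Let $\operatorname{dist}(x,C)\le d/4$ and $p=-\|p\|n(x)$. Let $\omega\in H$ and $\zeta>0$ satisfy $l:=\|\omega\|+\zeta<d/4$. Without projecting onto $C$, one can compute $x'\in B(x,l)$ and $p'=-\|p'\|n(x')$ such that, with $\Delta x=x'-x$ and $\Delta p=p'-p$,*
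$$\|\Delta x-\Delta p-\omega\|\le\zeta,\qquad\|\Delta x+\Delta p\|\le l,\qquad|\langle p,\Delta x\rangle|\le l^2. \tag{9}$$
*If $p=0$, then $p'=0$. All evaluations of $F$ are in $C_d$, and their number is polynomial in $K$, $\|p\|$ and $1/\zeta$.*

*Proof.* First let $\|\omega\|\le\varepsilon/12$. We construct a pair that satisfies the first inequality in (9) and
$$\langle p,\Delta x\rangle\ge0\ge\langle p',\Delta x\rangle. \tag{10}$$
Put $n_0=n(x)$ and $\beta=\|p\|+\langle n_0,\omega\rangle$. If $p=0$ or $\beta\le0$, take $(x',p')=(x-p+\omega,0)$.

Otherwise note that $\langle n(u),n_0\rangle\ge7/8$ on $B(x,\varepsilon/2)\subset C_d$. On this ball the map
$$Tu=\frac{n(u)}{\langle n(u),n_0\rangle}-n_0$$
is $3K$-Lipschitz continuous, takes values in $n_0^\perp$, and satisfies $\|Tu\|\le1$ and $Tx=0$. Let $u$ lie in the ball and in the hyperplane $x+n_0^\perp$. Pseudomonotonicity gives $\langle Tu,u-x\rangle\ge0$. Hence $(x',p')=(u,-\beta(n_0+Tu))$ satisfies (10), and
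$$\Delta x-\Delta p-\omega=e(u):=u-x+\beta Tu-P_{n_0^\perp}\omega.$$

It remains to make $e(u)$ small. Start from $u=x$ and iterate $u'=u-\alpha e(u)$ with $\alpha=\frac12(1+3K\beta)^{-2}$. Suppose that $\|e(u)\|\le\|\omega\|$, as is true at the start. Since $\langle Tu,u-x\rangle\ge0$, both $\|u-x\|$ and $\beta\|Tu\|$ are at most $2\|\omega\|$.

The points $u'$ and $u''=u'-\langle Tu,u'-u\rangle n_0$ lie in $B(x,\varepsilon/3)$, and $\langle Fu,u''-u\rangle=0$. Pseudomonotonicity gives $\langle Tu''-Tu,u'-u\rangle\ge0$. Therefore
$$\beta\langle Tu'-Tu,u'-u\rangle\ge-3K\beta\|Tu\|\,\|u'-u\|^2\ge-\tfrac12\|u'-u\|^2.$$
It follows that $\langle e(u')-e(u),u'-u\rangle\ge\frac12\|u'-u\|^2$, and so
$$\|e(u')\|^2\le\big(1-\alpha+\alpha^2(1+3K\beta)^2\big)\|e(u)\|^2=(1-\alpha/2)\|e(u)\|^2.$$
Thus $\|e(u)\|\le\zeta$ after polynomially many iterations.

For general $\omega$, apply this construction $N=\lceil12K\rceil$ times in succession with $\omega/N$ and $\zeta/N$. Call the resulting pairs $(x_k,p_k)$ and their increments $\Delta x_k,\Delta p_k$. By (10), $\langle\Delta x_k,\Delta p_k\rangle\le0$. Hence each of $\|\Delta x_k\|$, $\|\Delta p_k\|$ and $\|\Delta x_k+\Delta p_k\|$ is at most $\|\Delta x_k-\Delta p_k\|\le l/N$. In particular $\operatorname{dist}(x_k,C)<d/2$, so the construction remains available. Again by (10),
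$$\langle p-p_k,\Delta x_k\rangle\le\langle p,\Delta x_k\rangle\le\langle p-p_{k+1},\Delta x_k\rangle,$$
whence $|\langle p,\Delta x_k\rangle|\le l^2/N$. Summation gives (9). □

Now let $\phi,\psi$ be any $\mu$-strongly convex functions with $1$-Lipschitz gradients. The operator $A(y,p)=(\nabla\phi(y)-p,\ \nabla\psi(p)+y)$ satisfies the assumptions of Lemma 2.3. For a state $s$, put
$$v=(\nu,-x),\qquad u=(I+A)^{-1}(z-v),\qquad\delta(s)=\|z-u\|.$$
Since $r=Az+v=(I+A)z-(I+A)u$, we have
$$\delta(s)\le\|r\|\le3\delta(s). \tag{11}$$
Computing $u$ involves neither $F$ nor $C$.

**Lemma 3.4.** *For such a pair $(\phi,\psi)$, let $\operatorname{dist}(x,C)\le d/4$ and $\delta(s)\le\rho$, where $0<\rho\le d/16$. With one projection one can compute a state $s^+$ such that*
$$\delta(s^+)\le(1-\mu/5)\rho,\qquad\|z^+-z\|\le3\rho,\qquad|V^+-V|\le60\rho^2.$$
*All evaluations are in $C_d$, and their number is polynomial in $K$, $\|p\|$ and $1/(\mu\rho)$.*

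*Proof.* Put $\omega=(\omega_1,\omega_2)=2(u-z)$ and $\zeta=\mu\rho/45$. Let $y^+=P_C(y+\nu+\omega_1)$ and $\nu^+=y+\nu+\omega_1-y^+$. Obtain $(x^+,p^+)$ from Lemma 3.3 with $-\omega_2$ and $\zeta$, and keep $t$. Write $\Delta$ for increments. Monotonicity of $N_C$ and (9) give
$$\|\Delta z+\Delta v-\omega\|\le\zeta,\qquad\|\Delta z-\Delta v\|\le2\rho+\zeta.$$
In particular $\|\Delta z\|,\|\Delta v\|\le3\rho$.

Let $\mathcal R=2(I+A)^{-1}-I$. Then $\mathcal R(z-v)=z+v+\omega$, so
$$2\delta(s^+)=\|\mathcal R(z^+-v^+)-(z^++v^+)\|\le(1-2\mu/9)(2\rho+\zeta)+\zeta\le2(1-\mu/5)\rho.$$

Finally, up to a Taylor remainder of size at most $\frac12\|\Delta z\|^2$, the difference $V^+-V$ equals
$$\big(\langle r_1,\Delta y\rangle-\langle r_2,\Delta p\rangle\big)-\langle\nu,\Delta y\rangle+\langle p,\Delta x\rangle+\langle\Delta p,\Delta x\rangle-\langle\Delta p,\Delta y\rangle.$$
Each of these five terms has size at most $9\rho^2$. Here we use (11), (9) and $0\le-\langle\nu,\Delta y\rangle\le\langle\Delta\nu,\Delta y\rangle$. □

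In the next two lemmas $\mathcal M$ is a model of modulus $\mu$, and $R>0$ satisfies
$$\mu\sqrt R\le d\Lambda^{-2},\qquad\|x^*-y^*\|\le d/8. \tag{12}$$
We put $W=K+\Lambda+1/\mu+R+1/R+\|p^*\|$.

**Lemma 3.5.** *Assume (12) and $\mu\le\Lambda^{-7}$. Let $s$ be a state, and let $\ell_1,\ell_2$ be affine functions with*
$$\|\nabla\ell_i\|\le3\Lambda\mu\sqrt R,\qquad\ell_i(z_i)\ge0,\qquad\ell_i(z_i^*)\le\tfrac12\Lambda\mu R\qquad(i=1,2). \tag{13}$$
*Suppose that, for the pair $(\phi+\ell_1,\psi+\ell_2)$,*
$$\|r\|\le\mu\Lambda^{-13}\sqrt R,\qquad|V|\le\tfrac12\mu\Lambda^{-4}R. \tag{14}$$
*Then Algorithm 3.2 returns $(i,\hat z)$ with*
$$\|\hat z-z^*\|^2\le\frac2\mu\ell_i(z_i^*)+\frac R2. \tag{15}$$
*It uses at most $2\Lambda^{21}/\mu$ projections and $W^{O(1)}$ evaluations, all in $C_d$.*

*Proof.* The function $\Theta$ is convex, $0\le\Theta(u)\le[u]_+$, and $\Theta'(u)=\min\{1,[u]_+/\gamma\}$. Put $e_i=\Theta(\ell_i-\tau_i)$. The gradients of $\phi+e_1$ and $\psi+e_2$ have Lipschitz constant at most $\mu+9\Lambda^6\mu\le1$. At the start, $e_i(z_i)=\ell_i(z_i)+\gamma/2$ and $\nabla e_i(z_i)=\nabla\ell_i$. Hence (14) also holds for $(\phi+e_1,\psi+e_2)$.

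Put $\rho_0=\mu\Lambda^{-13}\sqrt R$ and $\eta=\Lambda^{-2}$. We show by induction that after $k$ passes through Steps 2 and 3,
$$k\le2\Lambda^{21}/\mu,\qquad\delta(s)\le\rho_0,\qquad|V|\le\gamma/2+240k\rho_0^2\le\gamma. \tag{16}$$
The last inequality follows from the first, because $\Lambda\ge1000$.

Assume (16) and write $\theta=\|z-z^*\|$. By (7), for some index $i$,
$$\theta^2\le\frac2\mu[\ell_i(z_i^*)]_++4\eta^2R+2\eta\sqrt R\,\theta. \tag{17}$$
Thus $\theta\le2\sqrt{\Lambda R}$. By (13), both $\ell_1(z_1)$ and $\ell_2(z_2)$ are at most $\frac12\Lambda^2\mu R$. If the algorithm does not stop, both thresholds $\tau_1,\tau_2$ lie below this number, which gives $k+1\le2\Lambda^{21}/\mu$. Moreover, $\nabla\psi(p^*)=x^*-y^*$, so
$$\|x-y\|=\|\nabla\psi(p)+\nabla e_2(p)-r_2\|\le d/8+4\Lambda\mu\sqrt R\le d/4.$$

Step 2 changes $V$ by at most $h$, downwards if $V\ge0$ and upwards otherwise. The new value therefore has size at most $\max\{|V|,h\}$, and $h\le\gamma/2$. Step 2 changes the operator $A$ uniformly by at most $3\Lambda\mu\sqrt R\,h/\gamma\le\mu\rho_0/5$. By Lemma 2.3 it changes $\delta(s)$ by no more. So Lemma 3.4 applies in Step 3 and gives (16) for $k+1$.

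At termination, $e_j$ and its gradient vanish at $\hat z_j$. We may therefore apply (7) with $e_j$ replaced by $0$. Both alternatives in (7) then give (17) for the returned index $i$. If $\ell_i(z_i^*)\ge0$, then (15) follows from $\theta\le2\sqrt{\Lambda R}$.

If $\ell_i(z_i^*)<0$, then (17) gives $\theta\le4\eta\sqrt R$. By (13) at least one pass was made. The preceding position $z^-$ satisfies $\ell_i(z^-_i)>-\gamma$ and $\|z^--z^*\|\le5\eta\sqrt R$. Hence $\frac2\mu\ell_i(z_i^*)\ge-2\eta^2R-30\Lambda\eta R$, and (15) follows again.

Each pass uses one projection. The evaluations are bounded by Lemma 3.4, since $\|p\|\le\|p^*\|+2\sqrt{\Lambda R}$. □

**Lemma 3.6** (direct method)**.** *Assume (12) and $\mu\le\Lambda^{-6}$. From a state with $E_{\mathcal M}\le R$ one can compute a state with $E_{\mathcal M}\le\Lambda^{-30}R$. This takes $O(\mu^{-2}\ln W)$ projections and $W^{O(1)}$ evaluations, all in $C_d$.*

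*Proof.* The function $g$ in (6) has a $(1/\mu)$-Lipschitz gradient. It is $(\mu/2)$-strongly convex, since its conjugate has a $(\mu+1/\mu)$-Lipschitz gradient. One projection gives $y(w)$, $g(w)$ and $\nabla g(w)$ at any point $w$. Exactness of $s^*$ means that $y^*=y(x^*)$, $p^*=\nabla g(x^*)$ and $t^*=g(x^*)$. By (12), $s^*$ is inner.

One projection also gives the minimizer $\nabla\psi(0)+\arg\min_C\phi$ of $g$. If $\min g\ge0$, then $x^*$ is this minimizer and we return $s^*$. Otherwise $p^*\ne0$ and $g(x^*)=0$. Convexity of $g$ and pseudomonotonicity then give
$$\langle n(u),u-x^*\rangle\ge0\quad\text{whenever } u\in C_d \text{ and } g(u)\le0. \tag{18}$$

We maintain a point $w$ and a number $Q\ge\|w-x^*\|^2$. For the given state, $x-x^*=y-y^*+\mu(p-p^*)-r_2$, so by (8) we can start with $w=x$ and $Q=16R$. Put $\varrho=\mu\sqrt Q/8\le d/16$. Each round replaces $Q$ by $Q-\varrho^2=(1-\mu^2/64)Q$, as follows.

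**Case 1:** $\operatorname{dist}(w,C)\ge d/4$. Move $w$ by $\varrho$ towards $P_Cw$. Since $\operatorname{dist}(x^*,C)\le d/8$, the squared distance to $x^*$ falls by at least $\varrho^2$.

**Case 2:** $\operatorname{dist}(w,C)<d/4$. Let $\bar g$ be the linearization of $g$ at $w$, and put $b=1+\|\nabla g(w)\|$ and $\zeta=\min\{\varrho,\varepsilon,\mu Q/(32b)\}$. For $v\in B(w,\varrho)$ define
$$c(v)=\begin{cases}\nabla g(w)/b&\text{if }\bar g(v)\ge-\mu Q/16,\\ n(v-\zeta n(v))&\text{otherwise.}\end{cases}$$
Run the iteration of Lemma 2.4 with $v_0=w$, $c_k=c(v_k)$, $\alpha=\zeta/2$ and $T=\lfloor4\varrho^2/\zeta^2\rfloor+1$. Put $\bar c=\sum_{k<T}c_k$. Move $w$ by $\varrho$ in the direction $-\bar c$, or leave it in place if $\bar c=0$.

If $\|w-x^*\|^2<Q/2$, any move of length at most $\varrho$ keeps the squared distance below $Q-\varrho^2$. Otherwise strong convexity gives $\bar g(x^*)\le-\mu Q/8$, and we claim that $\langle c(v),v-x^*\rangle\ge\zeta/2$. This is immediate in the first branch of the definition of $c$. In the second, $u=v-\zeta n(v)$ satisfies
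$$g(u)\le\bar g(v)+b\zeta+2\varrho^2/\mu\le0,$$
so (18) gives $\langle n(u),v-x^*\rangle\ge\zeta\langle n(u),n(v)\rangle\ge\zeta/2$. By Lemma 2.4, $\langle\bar c,v-x^*\rangle>0$ for all $v\in B(w,\varrho)$. Hence the move again lowers the squared distance by at least $\varrho^2$.

At the start of each round of Case 2 we test the state
$$\big(w,\ p,\ 0,\ y(w),\ \nabla g(w)-\nabla\phi(y(w))\big),\qquad p=-\|\nabla g(w)\|\,n(w),$$
and return it if its error is at most $\Lambda^{-30}R$. With $e=p-\nabla g(w)$, its residual is $(-e,\mu e)$ and its value is $g(w)-\frac\mu2\|e\|^2$. Also,
$$\|e\|\le(2/\mu+K\|p^*\|)\sqrt Q,\qquad|g(w)|\le\|p^*\|\sqrt Q+Q/(2\mu).$$
So Case 2 occurs and the test succeeds once $Q\le W^{-c_0}$, for an absolute constant $c_0$. This takes $O(\mu^{-2}\ln W)$ rounds, each with at most two projections and $W^{O(1)}$ evaluations. □

We can now prove the upper bound.

**Theorem 3.1.** *There are an absolute constant $c$ and a deterministic method with the following property. Under Conditions 3.1–3.3, the method returns an $\varepsilon$-solution of (1) after at most*
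$$\min\Big\{K^2,\ K+\Big(\frac Dd\Big)^2\Big\}\exp\big(c\sqrt{\ln K\ln\ln K}\big)$$
*projections onto $C$ and at most $K^c$ evaluations of $F$, all at points of $C_d$.*

*Proof.* If $d<\varepsilon$, use (2) with $\tau=1/2$ and $v_0=P_C0$. By Lemmas 2.1 and 2.2, problem (1) has a solution $x^\circ$, and the classical estimate
$$\|v_{k+1}-x^\circ\|^2\le\|v_k-x^\circ\|^2-\tfrac34\|v_k-u_k\|^2$$
holds [7, 10]. Since $\operatorname{res}(u_k)\le3\|v_k-u_k\|$, $O(K^2)$ iterations suffice.

Now let $d\ge\varepsilon$. Let $J$ be the least integer with $\Lambda^J\ge K\Lambda^7$. Then $J\le8+\ln K/\ln\Lambda\le\Lambda$. With $\mu_0=\Lambda^{-J}$ and $y_0=P_C0$, run Algorithm 3.1 on
$$\phi=\frac{\mu_0}2\|\cdot\|^2,\qquad\psi=\frac{\mu_0}2(\|\cdot\|^2+8),\qquad s=(y_0,0,0,y_0,0),\qquad R=4,$$
and return the component $y$ of the result.

A call at depth $q$ has modulus $\mu=\Lambda^{q-J}$. Say that it is *admissible* if
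$$E_{\mathcal M}(s)\le R,\qquad\mu\sqrt R\le d\Lambda^{-2},\qquad\|x^*-y^*\|\le(q+1)d\Lambda^{-2}.$$
By Step 0, $q\le J-6$, so an admissible call satisfies (12) and $\mu\le\Lambda^{-6}$. The initial call is admissible, because (8) gives $\|p^*\|\le6$, and $x^*-y^*=\mu_0p^*$.

In Steps 1 and 2 below we prove, by downward induction on $q$, that an admissible call makes only admissible calls and returns a state of error at most $\Lambda^{-30}R$. For calls that use the direct method, this is Lemma 3.6. Consider any other admissible call. Let $\Phi_k=\|\bar z-z^*\|^2$ at the start of its pass $k$. We show by induction on $k$ that at this moment
$$\Phi_k\le R_k,\qquad E_{\mathcal M_k}(s)\le Q_k\le6R_k. \tag{19}$$
For $k=0$ this follows from (8) and the fact that $s$ has the same residual and value in $\mathcal M_0$ as in $\mathcal M$.

**Step 1.** *The recursive call is admissible, and Lemma 3.5 applies to its result.*

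Take any state with $E_{\mathcal M_k}\le6\Lambda^{-30}R_k$, and define $\ell_1,\ell_2$ by (5). This state has the same residual and value for $(\phi+\ell_1,\psi+\ell_2)$ as for $\mathcal M_k$. Hence (14) holds with $R_k$ in place of $R$. Apply (7) with $e_i=\ell_i$, and use $\frac2\mu\|r\|\|z-z^*\|\le\|z-z^*\|^2+\|r\|^2/\mu^2$. This gives
$$\|z_i-z_i^*\|^2+\|z_j-\bar z_j\|^2\le\Phi_k+\frac1a\Big(\frac{\|r\|^2}{\mu^2}+\frac{2|V|}\mu\Big)\le2R_k.$$
Therefore
$$\|z-\bar z\|^2\le(1+\sqrt2)^2R_k\le6R_k, \tag{20}$$
and (13) holds with $R_k$ in place of $R$.

In particular, (20) holds for the exact state of $\mathcal M_k$. Since $R_k\le9R$ and $\mu\sqrt R\le d\Lambda^{-4}$, that state satisfies
$$\|x-y\|=\|\nabla\psi(p)+a\mu(p-\bar z_2)\|\le\|x^*-y^*\|+3\Lambda\mu\sqrt{R_k}\le\|x^*-y^*\|+d\Lambda^{-2}.$$
Also $\Lambda\mu\sqrt{Q_k}\le d\Lambda^{-2}$. So the recursive call is admissible, and its result has error $E'\le6\Lambda^{-30}R_k$. As $\mu\sqrt{R_k}\le d\Lambda^{-2}$, Lemma 3.5 applies to this result.

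**Step 2.** *The centre converges, and the numbers $Q_k$ are summable.*

By (5), inequality (15) reads
$$\|\hat z-z^*\|^2+a\|z'-z^*\|^2\le a\Phi_k+R_k/2.$$
For a convex combination we have $\|\sum\lambda_iu_i\|^2=\sum\lambda_i\|u_i\|^2-\sum_{i<j}\lambda_i\lambda_j\|u_i-u_j\|^2$. Since $a^2/(2a+1)^2\ge1/5$, it follows that
$$\Phi_{k+1}+\frac{G_k}5\le\frac{2a\Phi_k+R_k/2}{2a+1}\le R_{k+1}. \tag{21}$$
Thus $\Phi_{k+1}\le R_{k+1}$ and $Q_{k+1}\le6R_{k+1}$.

The centre moves by $\sigma=\big(a(z'-\bar z)+\hat z-\bar z\big)/(2a+1)$. We have $\|\sigma\|^2\le G_k/2$ and, by (20),
$$\sum_{j=1}^2\|\sigma_j\|\,\|z_j-\bar z_j\|\le\frac12\|z'-\bar z\|^2+\frac1{2a}\|\hat z-\bar z\|\,\|z-\bar z\|\le\frac{G_k}2+\frac{3R_k}{2a}.$$
On passing from $\mathcal M_k$ to $\mathcal M_{k+1}$, the residual of $s$ therefore changes by $a\mu\|\sigma\|$, and its value by at most $a\mu\big(\frac34G_k+\frac{3}{2a}R_k\big)$. Hence
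$$E_{\mathcal M_{k+1}}(s)\le2E'+G_k+\frac{3R_k}{2a}\le Q_{k+1},$$
which completes the proof of (19).

When the call returns, (14) and (20) give $E_{\mathcal M}(s)\le9\Lambda^2R_k\le\Lambda^{-30}R$. This happens after at most $140\Lambda\ln\Lambda$ passes.

Finally, $\sum_kR_k\le4\Lambda R_0$. Summing the first inequality in (21) gives $\sum_kG_k\le15R_0$. Consequently
$$\sum_kQ_k\le210R,\qquad\Lambda^{-34}R\le Q_k\le54R. \tag{22}$$

**Step 3.** *The output is an $\varepsilon$-solution.*

The final state has $\|r\|\le\mu_0$ and $|V|\le\mu_0$, and $\|p\|\le9$ by (8). With $e=r_2/\mu_0$ we have $x-y=\mu_0(p-e)$. So $\|x-y\|\le10\mu_0$, and the state is inner. From
$$\frac2{\mu_0}(V+t)=\|y\|^2+\|p-e\|^2-\|e\|^2-8$$
and $t\ge0$ we get $\|p-e\|^2\ge5$. Hence $\|p\|\ge1$. Since $\|\nu-p\|=\|r_1-\mu_0y\|\le2\mu_0$ and $p=-\|p\|n(x)$,
$$\operatorname{res}(y)\le\|Fy-Fx\|+\Big\|Fx+\frac{\|Fx\|}{\|p\|}\nu\Big\|\le12\mu_0\le\varepsilon.$$

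**Step 4.** *The cost.*

We have $\Lambda^J\le K\Lambda^8=K^{O(1)}$. By (22), the parameter $R$ of every call lies between $K^{-O(1)}$ and $K^{O(1)}$. By (19) and (20), $p^*$ changes by $O(\sqrt R)$ from a call to any of its direct subcalls. Thus $W=K^{O(1)}$ throughout.

At depth $q$ there are at most $(140\Lambda\ln\Lambda)^q$ calls, and by (22) their parameters $R$ sum to at most $4\cdot210^q$. By Lemma 3.5, a call that recurses uses $\Lambda^{J-q+O(1)}$ projections outside its subcalls. A call that uses the direct method has $\mu^{-2}\le\Lambda^{14}+\Lambda^8R/d^2$, by the test in Step 0. Summing over all calls bounds the number of projections by
$$\Lambda^{O(1)}J\ln K\,\Big[(140\ln\Lambda)^JK+\frac{210^J}{d^2}\Big].$$
Both $\ln\Lambda$ and $J\ln\ln\Lambda$ are $O(\sqrt{\ln K\ln\ln K})$, and $K+d^{-2}\le2K^2$. This gives the stated bound. There are $K^{O(1)}$ calls, each with $K^{O(1)}$ evaluations of its own. □

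We turn to the lower bound. It uses the resisting oracle technique of Nemirovski and Yudin [15] and the following field.

**Lemma 3.7.** *For $\xi\in\mathbb R^N$, let $\theta(\xi)>0$ be the unique number for which*
$$\pi_i(\xi)=[\theta(\xi)-i+1]_+\,e^{1-\xi_i},\qquad i=1,\dots,N,$$
*have sum $1$. Then $-\pi/\|\pi\|$ is quasimonotone and $2$-Lipschitz continuous on $\mathbb R^N$. If $\xi_k\le1$, then $\theta(\xi)\le k$, and so $\pi_i(\xi)=0$ for $i>k$.*

*Proof.* The last claim follows from $\pi_k\le1$. If $\theta(\xi')\ge\theta(\xi)$, then $\sum_i\pi_i(\xi)e^{\xi_i-\xi'_i}\le1$. Jensen's inequality gives $\langle\pi(\xi),\xi'-\xi\rangle\ge0$, which proves quasimonotonicity.

The function $\theta$ is locally Lipschitz, being the minimum over $k$ of the solutions of the linear equations $\sum_{i\le k}(\theta-i+1)e^{1-\xi_i}=1$. Along a line with direction $v$ we have, almost everywhere, $\dot\pi_i=\lambda_i-\pi_iv_i$, where each $\lambda_i$ is $0$ or $\dot\theta e^{1-\xi_i}$. The $\lambda_i$ have a common sign, and $\sum_i\dot\pi_i=0$. Thus $\sum_i|\lambda_i|=|\langle\pi,v\rangle|$ and $\|\dot\pi\|\le2\|\pi\|\|v\|$. So the derivative of $\pi/\|\pi\|$ has norm at most $2\|v\|$. □

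**Theorem 3.2.** *There are absolute constants $c,K_0>0$ such that the following holds. Let $H$ be infinite-dimensional, $K\ge K_0$, $2\varepsilon\le m\le LD/4$ and $\kappa=LD/m$. Consider the problems (1) in which*

- *$C\subset B(0,D)$ is nonempty, compact and convex;*
- *$F$ is quasimonotone, $L$-Lipschitz continuous and sequentially weakly continuous on $H$;*
- *$m\le\|F\|\le LD/2$ on $C_{m/L}$.*

*Suppose that a deterministic method finds an $\varepsilon$-solution of each of them. It may evaluate $F$ anywhere in $H$, provided that the number of evaluations has a finite bound independent of the problem. Then on some problem it uses at least $c\,(K+\kappa^2/\ln^2\kappa)$ projections.*

*Proof.* **Step 1.** *A family that gives the second term.*

For orthonormal vectors $u_1,w_1,\dots,u_N,w_N$ and $b=2+2\ln N$, put
$$C^0=\Big\{\sum_i\xi_i(u_i+w_i):0\le\xi_i\le b\Big\},\qquad\chi(x)=\min\Big\{1,\big[2-2\max_i|\langle u_i-w_i,x\rangle|\big]_+\Big\},$$
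$$F^0x=-\chi(x)\sum_i\frac{\pi_i(\xi)}{\|\pi(\xi)\|}u_i,\qquad\text{where }\xi_i=\langle u_i,x\rangle.$$
By Lemma 3.7, $F^0$ is quasimonotone and $5$-Lipschitz continuous. It depends on finitely many coordinates, so it is sequentially weakly continuous. Its norm is $1$ within distance $1/3$ of $C^0$.

Let $y\in C^0$ have $\xi_N=0$, so that $\theta\le N$. For indices with $\xi_i=b$ we have $\pi_i\le1/(eN)$. Since $\|\pi\|^2\ge1/N$, these indices contribute at most $e^{-2}\|\pi\|^2$ to $\|\pi\|^2$. The direction $\sum_{\xi_i<b}\pi_i(u_i+w_i)$ is feasible at $y$. Testing with it gives
$$\operatorname{res}(y)\ge\sqrt{(1-e^{-2})/2}>1/2. \tag{23}$$

Put $\sigma=5m/L$, $C=\sigma C^0$ and $Fx=mF^0(x/\sigma)$. This problem belongs to the class if $5b\sqrt{2N}\le\kappa$. For large $\kappa$, this allows $N$ of order $\kappa^2/\ln^2\kappa$. By (23), no point with $\xi_N=0$ is an $\varepsilon$-solution.

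**Step 2.** *This family requires $N$ projections.*

We argue with $(F^0,C^0)$. Suppose that the method uses at most $N-1$ projections. We choose the vectors during its run, each orthogonal to the vectors already chosen and to all queries made so far. After $k$ projections, exactly $u_1,w_1,\dots,u_k,w_k,u_{k+1}$ will have been chosen.

Let $F^0$ be queried at $x$ at this stage. All vectors chosen later are orthogonal to $x$, so $\chi(x)$ and $\xi$ are determined. If $\chi(x)=0$, the answer is $0$. Otherwise $\xi_{k+1}=\langle u_{k+1}-w_{k+1},x\rangle<1$, and by Lemma 3.7 the answer involves only $u_1,\dots,u_{k+1}$.

At the next projection query we choose $w_{k+1}$ and $u_{k+2}$. The projection onto $C^0$ acts coordinatewise, so it involves only $u_i+w_i$ with $i\le k+1$.

All answers are therefore consistent with a problem of the family, and the method halts after a bounded number of queries. At that time $w_N$ is still free. We choose the remaining vectors orthogonal to the output as well. If the output lies in $C^0$, it has $\xi_N=0$, which contradicts Step 1.

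**Step 3.** *The first term.*

We use a skew chain of the kind familiar from [15, 16], hidden here in $C$. Fix a unit vector $e_0$ and a skew linear operator $U$ with $Ue_0=0$ and $U^2=-I$ on $e_0^\perp$. Let $v_1,\dots,v_{N+1}\in e_0^\perp$, with $N\ge2$, be such that the vectors $v_k,Uv_k$ are orthonormal. Put $f_k=(Uv_k+v_{k+1})/\sqrt2$, $\sigma=D/\sqrt N$ and
$$C=\Big\{\sigma\sum_{k=1}^N\xi_kf_k:|\xi_k|\le1\Big\},\qquad Fx=\frac L8U\Big(x+\frac\sigma{\sqrt2}v_1\Big)+\frac{LD}4e_0.$$
The operator $F$ is affine and monotone, and the problem belongs to the class. For $y\in C$ we have $\langle Fy,f_k\rangle=\frac{L\sigma}{16}(\xi_{k-1}-\xi_{k+1})$, where $\xi_0=1$ and $\xi_{N+1}=0$. Let $w\in C$ have coordinates $(-1)^k$. If $y\in C$ has $\xi_N=0$, then
$$2D\operatorname{res}(y)\ge\langle Fy,y-w\rangle=\langle Fw,y-w\rangle=\frac{L\sigma^2}{16}.$$
Thus $\operatorname{res}(y)>\varepsilon$ when $N<K/32$.

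Fix $v_1$, which determines $F$. At the $k$-th projection query $q_k$, choose $v_{k+1}$ orthogonal to $e_0$ and to $v_i,Uv_i,q_i,Uq_i$ for $i\le k$. Then $q_k\perp f_l$ for $l>k$, so $P_Cq_k$ is determined. Treat the output as one more query. After at most $N-2$ projections it is orthogonal to $f_N$, and hence is not an $\varepsilon$-solution. So at least $K/32-2$ projections are needed.

The larger of the two bounds proves the theorem. For bounded $\kappa$, Step 3 alone suffices. □

**Corollary 3.1.** *Let $H$ be infinite-dimensional, and consider deterministic methods whose number of evaluations has a bound depending only on the given parameters. Up to a factor $K^{o(1)}$ as $K\to\infty$, the least worst-case number of projections needed for an $\varepsilon$-solution is:*

(a) *$\min\{K^2,K+(D/d)^2\}$ under Conditions 3.1–3.3;*

(b) *$K+(LD/m)^2$ if $C\subset B(0,D)$, $F$ is quasimonotone and $L$-Lipschitz continuous on $H$, and $m\le\|F\|\le LD/2$ on $C$, for a given $m\in[2\varepsilon,LD/4]$.*

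*Proof.* For (a), use Theorem 3.1, and Theorem 3.2 with $m=\max\{2\varepsilon,Ld\}$. In (b), Conditions 3.1–3.3 hold with $d=m/(2L)$, and the problems of Theorem 3.2 belong to the class. □

If $C$ is bounded and $F$ is sequentially weakly continuous without zeros in $C$, as in [17], then $\inf_C\|F\|>0$ by weak compactness. So part (b) covers such problems for all small $\varepsilon$, after enlarging $L$ if necessary.

## 4. Conclusions

We have determined, up to a factor $K^{o(1)}$, the dimension-free deterministic number of projections needed when a Lipschitz quasimonotone operator satisfies $\varepsilon\le\|F\|\le LD$ within distance $d$ of a bounded feasible set. The extragradient method is essentially optimal for $d\le\varepsilon/L$. Beyond that width the count falls like $(D/d)^2$, until it reaches the monotone order $K$ at $d=\sqrt{D\varepsilon/L}$.

The result concerns complexity rather than practice. The constants are very large, the method needs $L$, $D$ and $d$, and we have not optimized the degree of the polynomial that bounds the evaluations. We leave open whether the factor $K^{o(1)}$ in (3) can be removed, and whether (3) can be attained with $K^{2+o(1)}$ evaluations.
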